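# On the confinement of outliers by sum-of-norms state estimators

Claude

*Autonomous unpublished manuscript*

**Summary**

We consider state estimation for an observable linear system of order $n$, with invertible state matrix, when outliers affect both the dynamics and the measurements. The whole trajectory cannot then be recovered. We ask instead for an exact estimate at the centre of every window of radius $R$ that contains no process disturbance and at most $k$ measurement outliers, whatever happens outside the window. For estimators that minimize a sum of time-invariant norms of the residuals, we show that a suitable norm achieves $R=192nk(k+1)$. The order $k^2$ is optimal for every stable system, and the best radius for a stable scalar system is $k^2+O(k)$. On stable systems these estimators must also amplify dense noise exponentially in $k$, whereas a median estimator has linear radius and bounded gain. Finally, on a nonempty open set of stable single-output systems of each order $n\ge2$, no weighted Euclidean norm gives a finite radius once $k$ is large, whatever the regularization parameter.

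**KEYWORDS:** state estimation, sparse noise, sum-of-norms smoothing, resilience, lower bounds

## 1 | INTRODUCTION

Reconstructing the state of a dynamic system from corrupted outputs is a basic task in control and signal processing. To fix ideas, consider the system

$$x_t=Ax_{t-1}+w_t,\qquad y_t=Cx_t+f_t, \tag{1}$$

with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$, observed over a finite interval $\mathbb I$ of integers. A large $w_t$ models an impact or an abrupt change, and a large $f_t$ models a sensor fault or an attack. When both may occur, it is natural to estimate the trajectory by

$$\mathcal S_{\varphi,\psi}(Y)=\arg\min_Z V(Z),\qquad V(Z)=\sum_{t-1,\,t\in\mathbb I}\varphi(z_t-Az_{t-1})+\sum_{t\in\mathbb I}\psi(y_t-Cz_t), \tag{2}$$

where $\varphi$ and $\psi$ are norms. We call (2) a *sum-of-norms estimator*. Throughout the paper, $(A,C)$ is observable, $A$ is invertible, $k\ge1$, and the two norms do not depend on time.

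Related work falls into two groups. The first develops models and algorithms for smoothing under abrupt changes and outliers [1–3]. The second proves resilience, that is, insensitivity of the error to the amplitude of sparse noise. It deals mostly with corrupted measurements [4–6]. In particular, Kircher et al. [6] allow general losses but confine the outliers to the output equation.

The closest result is Theorem 9 of Bako [7]. It concerns (2) with $\varphi=\|\cdot\|$ and $\psi=\gamma\|\cdot\|$, the Euclidean norms, and asserts resilience to $r$ process outliers and $r'$ measurement outliers provided that a ratio $\mu_{r,r'}$ is below $1/2$. We shall see that this condition cannot hold when $r,r'\ge1$. It is therefore necessary to ask how far in time the effect of an outlier extends.

Phenomena of this kind are known for $\ell_1$ total variation denoising [8], which is the case $A=C=1$, and for $L_1$ polynomial approximation [9]. A related effect is the finite-time turnpike property of nonsmooth optimal control [10]. To our knowledge, the question has not been answered for (2) on general systems.

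**Outline and contributions of this paper.** Section 2 introduces a local notion of resilience and gives a simple benchmark. Section 3 shows that (2) can always be made locally resilient, with radius $O(nk^2)$, by changing only the norm $\varphi$ (Theorem 1). Section 4 proves that on a stable system every choice of norms has a radius at least quadratic in $k$ and a noise gain at least exponential in $k$ (Theorem 2). Section 5 exhibits an open set of systems on which, for large $k$, the estimator of [7] and all its weighted Euclidean versions have no finite radius (Theorem 3). Section 6 concludes.

**Notation.** Intervals are intervals of integers, and their length is their number of elements. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and $\psi^*$ is the dual norm of $\psi$. A matrix is *stable* if its spectral radius is less than one.

*Output sequences.* For $q,g:\mathbb Z\to\mathbb R^m$, we write $\langle q,g\rangle=\sum_t\langle q_t,g_t\rangle$ and $\|g\|_\psi=\sum_t\psi(g_t)$. A *free output* is a sequence $t\mapsto CA^tx$. By our assumptions, it vanishes at $n$ consecutive times only if $x=0$.

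*Jumps.* The *signature* of a jump $x$ at time $s$ is the sequence

$$h^{x,s}_t=CA^{t-s}x\quad(t\ge s),\qquad h^{x,s}_t=0\quad(t<s).$$

For a state sequence $e$ on $[\alpha,\beta]$, we set $d_t=e_t-Ae_{t-1}$. Then

$$Ce_t=CA^{t-\alpha}e_\alpha+\sum_{\alpha<s\le\beta}h^{d_s,s}_t,\qquad t\in[\alpha,\beta]. \tag{3}$$

## 2 | RESILIENCE TO OUTLIERS IN BOTH EQUATIONS

### 2.1 | Failure of global resilience

The number $\mu_{r,r'}$ of [7] is the largest share of $\sum_t\|d_t\|+\gamma\sum_t\|Ce_t\|$ that can be carried by $r$ terms of the first sum and $r'$ terms of the second, over all $e\neq0$.

**Proposition 1.** If $r,r'\ge1$, then $\mu_{r,r'}=1$ for every $\gamma>0$. Moreover, no estimator recovers every trajectory subject to at most one outlier of each kind.

*Proof.* For the first claim, take $e$ nonzero only at the final time. For the second, let $v\ne0$ and start from the zero state. The disturbance $w_\tau=v$ and the pair of disturbances $w_{\tau+1}=Av$, $f_\tau=Cv$ give the same outputs but different states $x_\tau$. □

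### 2.2 | Local resilience

The ambiguity just described occurs next to a process outlier. Away from such outliers, one can still hope for exact recovery.

**Definition 1** (Local resilience). An estimator is *$(k,R)$-resilient with gain $K$* if the following holds for every horizon, all data generated by (1) and every estimate $\hat X$. For each window $W=[\tau-R,\tau+R]\subset\mathbb I$ and each $I\subset W$ with $|I|\le k$,

$$\|\hat x_\tau-x_\tau\|\le K\Big(\sum_{\tau-R<t\le\tau+R}\|w_t\|+\sum_{t\in W\setminus I}\|f_t\|\Big). \tag{4}$$

It is *$(k,R)$-exact* if $\hat x_\tau=x_\tau$ whenever the bracket in (4) vanishes. We call $R$ the *radius*.

Resilience implies exactness. Neither notion restricts the disturbances outside $W$.

As a benchmark we use a median of partial estimates, a standard device in resilient estimation [11].

**Proposition 2** (A linear radius is achievable). There is a $(k,(2k+1)n)$-resilient estimator. If $A$ is stable, its gain is bounded independently of $k$.

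*Proof.* Let $R=(2k+1)n$ and divide $(\tau-R,\tau]$ into $2k+1$ blocks of length $n$. From the block starting at $t$, estimate $x_t$ with a left inverse of the observability matrix, and multiply the result by $A^{\tau-t}$. Return the coordinatewise median of these $2k+1$ vectors.

At least $k+1$ blocks avoid $I$. Each of them gives an error bounded by the bracket in (4), times a constant multiple of $\max_{0\le j\le R}\|A^j\|$. Each coordinate of the median lies between two values supplied by these blocks. □

## 3 | A LOCALLY RESILIENT SUM-OF-NORMS ESTIMATOR

### 3.1 | Sufficient conditions

Since (2) couples all the data, an arbitrarily large disturbance could in principle affect every estimate. We give two conditions on $\varphi$ and $\psi$ that prevent this. They involve integers $L\geq1$ and $T\ge n$.

**H1.** For every sequence $e$ on an interval $[\alpha,\beta]$ of length $L$,

$$\max\{\varphi(e_\alpha),\varphi(Ae_\beta)\}\le\sum_{\alpha\le t\le\beta}\psi(Ce_t)+\sum_{\alpha<t\le\beta}\varphi(d_t).$$

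**H2.** There is $\eta>0$ such that, for every interval $M=[\alpha,\beta]$, every $I\subset[\alpha+T,\beta-T]$ with $|I|\le k$, and every sequence $e$ on $M$,

$$\sum_{t\in I}\psi(Ce_t)\le(1-\eta)\Big(\sum_{t\in M\setminus I}\psi(Ce_t)+\sum_{\alpha<t\le\beta}\varphi(d_t)\Big).$$

Condition H2 is a null space property of the type used in [6,7], restricted to interior times. Condition H1 says that removing an error at once costs no more than carrying it for $L$ steps.

**Proposition 3.** Under H1 and H2, the estimator $\mathcal S_{\varphi,\psi}$ is $(k,R)$-resilient with $R=(k+1)(L+T)$.

*Proof.* Divide each of $[\tau-R,\tau)$ and $(\tau,\tau+R]$ into $k+1$ blocks of length $L+T$. On each side, choose a block that avoids $I$. Let $\alpha$ be the first time of the left block and $\beta$ the last time of the right block.

Put $e=\hat X-X$. Compare $\hat X$ with the trajectory equal to $X$ on $[\alpha,\beta]$ and to $\hat X$ elsewhere. The process residuals at $\alpha$ and $\beta+1$, when present, change by $-e_\alpha$ and $Ae_\beta$. Optimality of $\hat X$ therefore gives

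$$\sum_{\alpha<t\le\beta}\big[\varphi(w_t+d_t)-\varphi(w_t)\big]+\sum_{\alpha\le t\le\beta}\big[\psi(f_t-Ce_t)-\psi(f_t)\big]\le\varphi(e_\alpha)+\varphi(Ae_\beta).$$

A bracket in the first sum is at least $\varphi(d_t)-2\varphi(w_t)$. A bracket in the second is at least $\psi(Ce_t)-2\psi(f_t)$ for $t\notin I$, and at least $-\psi(Ce_t)$ for $t\in I$.

Bound the right side by applying H1 to the first $L$ and the last $L$ times of $[\alpha,\beta]$. These times avoid $I$, so the resulting terms cancel against terms on the left. With $M=[\alpha+L,\beta-L]$, we obtain

$$G-\sum_{t\in I\cap M}\psi(Ce_t)\le2\nu,$$

where

$$G=\sum_{t\in M\setminus I}\psi(Ce_t)+\sum_{t-1,\,t\in M}\varphi(d_t),\qquad \nu=\sum_{\tau-R<t\le\tau+R}\varphi(w_t)+\sum_{t\in W\setminus I}\psi(f_t).$$

The first $T$ and the last $T$ times of $M$ avoid $I$. Hence H2 gives $\eta G\le2\nu$.

Since $T\ge n$, observability and (3) bound $\|e_{\alpha+L}\|$ by a constant times $G$. Propagating over at most $R$ steps gives such a bound for $\|e_\tau\|$. The constants depend only on $A,C,\varphi,\psi$ and $R$, and (4) follows. □

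### 3.2 | Construction of the process norm

We charge a jump the misfit that would result from ignoring it. For an interval $J$, define

$$\operatorname{dist}_J(g)=\min_{\xi\in\mathbb R^n}\sum_{t\in J}\psi(g_t-CA^t\xi),\qquad \varphi_L(x)=\max_{|J|=L}\operatorname{dist}_J(h^{x,0}). \tag{5}$$

The map $\operatorname{dist}_J$ is a seminorm which vanishes on free outputs and increases with $J$. Only the $L-1$ intervals containing both $-1$ and $0$ contribute to the maximum. As $A$ is invertible, shifts of free outputs are free outputs. Consequently,

$$\operatorname{dist}_J(h^{x,s})\le\varphi_L(x)\qquad\text{for all }s\text{ and all }|J|\le L. \tag{6}$$

**Theorem 1** (Local resilience with quadratic radius). Let $(A,C)$ be observable with $A$ invertible, and let $\psi$ be any norm. With $L=160nk$, the function $\varphi_L$ is a norm, and $\mathcal S_{\varphi_L,\psi}$ is $(k,R)$-resilient with

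$$R=192\,nk(k+1).$$

The gain depends only on $A,C,\psi$ and $k$.

The proof uses two lemmas.

**Lemma 1.** Let $L\ge2n$. Then $\varphi_L$ is a norm and satisfies H1. Moreover, $\varphi_L(x)<\varphi_{L'}(x)$ whenever $x\ne0$ and $L'\ge L+2n$.

*Proof.* If a free output agrees with $h^{x,0}$ at $n$ consecutive negative times, it is zero. If it also agrees with $h^{x,0}$ at $n$ consecutive nonnegative times, then $x=0$. Taking $J=[-n,n-1]$ shows that the seminorm $\varphi_L$ is a norm.

Now let $x\ne0$, let $J$ attain $\varphi_L(x)$, and extend $J$ by $n$ times on each side. If the distance did not increase, a best approximation on the extended interval would have zero residual on both added blocks. This is impossible by the preceding paragraph, which proves the strict inequality.

For H1, let $g$ equal $Ce$ on $[\alpha,\beta]$ and zero elsewhere. An interval of length $L$ containing $\alpha-1$ and $\alpha$ lies in $(-\infty,\beta]$. There, by (3),

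$$h^{e_\alpha,\alpha}=g-\sum_{\alpha<s\le\beta}h^{d_s,s}.$$

An interval of length $L$ containing $\beta$ and $\beta+1$ lies in $[\alpha,\infty)$. There,

$$h^{Ae_\beta,\beta+1}=(CA^{t-\alpha}e_\alpha)_t+\sum_{\alpha<s\le\beta}h^{d_s,s}-g.$$

Apply $\operatorname{dist}_J$ to each identity, use (6), and maximize over $J$. □

**Lemma 2.** Let $T=32nk$, and let $I\subset\mathbb Z$ with $|I|\le k$. For all $i\in I$ and $x\in\mathbb R^n$,

$$\psi(CA^ix)\le\frac1{2k}\sum_{t\notin I,\ |t-i|<T}\psi(CA^tx).$$

*Proof.* See Appendix A. □

*Proof of Theorem 1.* Take $T=32nk$, so that $L=5T$. By Lemma 1 and Proposition 3, it remains to verify H2. We do so with a dual certificate.

Let $M,I,e$ be as in H2. For $i\in I$, choose $u_i$ with $\psi^*(u_i)\le1$ and $\langle u_i,Ce_i\rangle=\psi(Ce_i)$. Lemma 2 and the Hahn–Banach theorem give a sequence $q^i$ supported in $(i-T,i+T)\subset M$ such that:

- $q^i_i=u_i$, and $q^i$ vanishes on $I\setminus\{i\}$;
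- $\psi^*(q^i_t)\le1/(2k)$ for $t\notin I$;
- $\langle q^i,g\rangle=0$ for every free output $g$.

Any sum of distinct $q^i$ therefore has dual norm at most $1$ at times in $I$, and at most $1/2$ at other times. Pairing $q=\sum_{i\in I}q^i$ with (3) yields

$$\sum_{t\in I}\psi(Ce_t)-\frac12\sum_{t\in M\setminus I}\psi(Ce_t)\le\sum_{\alpha<s\le\beta}\langle q,h^{d_s,s}\rangle. \tag{7}$$

Fix $s$. If $|i-s|\ge T$, then on the support of $q^i$ the signature $h^{d_s,s}$ is either zero or a free output. Thus $q^i$ contributes nothing to the term of index $s$.

The sum of the remaining $q^i$ is supported in $J=(s-2T,s+2T)$. It annihilates free outputs and has dual norm at most $1$ at every time. Hence

$$\langle q,h^{d_s,s}\rangle\le\operatorname{dist}_J(h^{d_s,s})\le\varphi_{4T}(d_s).$$

By Lemma 1 and compactness, $\varphi_{4T}\le(1-\eta)\varphi_{5T}$ for some $\eta\in(0,1/2]$. Substituting in (7) proves H2. The resulting radius is $(k+1)\cdot6T$. □

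Theorem 1 supplies the guarantee that can be had in the setting of [7, Theorem 9]. Suppose there are $r$ process outliers, at most $k$ measurement outliers in each window, and no dense noise. Then all but at most $2R(r+1)$ states are recovered exactly, regardless of the horizon and the amplitudes.

The estimator remains tractable. The epigraph of (5) requires one auxiliary vector for each of $L-1$ intervals. Thus (2) is a linear program if $m=1$, and a second-order cone program if $\psi$ is Euclidean. Its size is linear in the horizon and polynomial in $n,m,k$.

## 4 | LOWER BOUNDS FOR STABLE SYSTEMS

We now show that the quadratic radius is imposed by the form of (2). In this section $A$ is stable, and $\rho_0$ and $\rho$ denote the smallest and largest moduli of its eigenvalues.

### 4.1 | Necessary conditions

Introduce the norm

$$\|x\|_{\mathcal O}=\|h^{x,0}\|_\psi=\sum_{t\ge0}\psi(CA^tx).$$

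For $j\in\mathbb Z$, reduce $z^j$ modulo the characteristic polynomial of $A$ to obtain $A^j=\sum_{i=0}^{n-1}c_i(j)A^i$. Set

$$\kappa(j)=\max_i|c_i(j)|,\qquad \varepsilon_k=2\sum_{j\ge k}\kappa(j),\qquad D_\ell=\sum_{j\ge-\ell}\kappa(j).$$

These numbers depend only on $A$. The triangle inequality gives

$$\|A^kx\|_{\mathcal O}\le\frac{\varepsilon_k}2\|x\|_{\mathcal O},\qquad \|x\|_{\mathcal O}\le D_\ell\sum_{t=j}^{j+n-1}\psi(CA^tx)\quad(0\le j\le\ell). \tag{8}$$

The coefficients $c_i(j)$ are entries of powers of a companion matrix of $A$. Hence, for any $\rho<\rho'<1$ and $0<\rho_0'<\rho_0$,

$$\varepsilon_k=O\big((\rho')^k\big),\qquad D_\ell=O\big((\rho_0')^{-\ell}\big). \tag{9}$$

**Lemma 3.** Suppose that $\mathcal S_{\varphi,\psi}$ is $(k,R)$-exact. Let $v\ne0$, and let $y$ be obtained from $h^{v,0}$ by setting at most $k$ entries to zero.

(a) For every $x$, we have $\varphi(x)\ge(1-\varepsilon_k)\|x\|_{\mathcal O}$.

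(b) For the data $y$ on $[-N,N]$, with $N$ large, there are vectors $d_{-R},\dots,d_R$, not all zero, such that

$$\min V=\sum_s\varphi(d_s)+\Big\|y-\sum_sh^{d_s,s}\Big\|_\psi.$$

(c) Let $q$ satisfy $\psi^*(q_t)\le1$ and $\langle q_t,y_t\rangle=\psi(y_t)$ for all $t\in\mathbb Z$. Then there are $x\ne0$ and $s\in[-R,R]$ with $\varphi(x)\le\langle q,h^{x,s}\rangle$.

*Proof.* (a) Let the true state be zero, with measurement outliers $f_t=CA^tx$ for $0\le t<k$. On a long enough horizon $[-N,N]$, every minimizer vanishes on $[0,k-1]$. Hence $\min V\ge\sum_{t=0}^{k-1}\psi(CA^tx)$. The trajectory with the single jump $x$ at time $0$ costs at most $\varphi(x)+\|A^kx\|_{\mathcal O}$. Therefore $\varphi(x)\ge\|x\|_{\mathcal O}-2\|A^kx\|_{\mathcal O}$, and (8) applies.

(b) The data arise from the trajectory $X$ with the single jump $w_0=v$ and at most $k$ measurement outliers. Choose $N>2R$ so large that these outliers precede $N-R$. By exactness, a minimizer $\hat X$ agrees with $X$ on $[-N+R,-R-1]$ and on $[R,N-R]$.

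Replace $\hat X$ by $X$ before $-N+R$ and after $N-R$. All the affected residuals become zero, so we still have a minimizer. Extending it by $X$ to all of $\mathbb Z$ adds no cost. Its jumps $d_s=\hat x_s-A\hat x_{s-1}$ are supported in $[-R,R]$. They are not all zero, since $\hat x_R=A^Rv\ne0$.

(c) We have $\min V\le V(0)\le\|y\|_\psi=\langle q,y\rangle$. On the other hand, (b) gives

$$\min V\ge\langle q,y\rangle+\sum_s\big[\varphi(d_s)-\langle q,h^{d_s,s}\rangle\big].$$

At least one bracket with $d_s\neq0$ is therefore nonpositive. □

### 4.2 | Bounds on the radius and the gain

**Theorem 2** (Limits of all sum-of-norms estimators). Let $(A,C)$ be observable with $A$ stable and invertible, and let $\varphi,\psi$ be arbitrary norms.

(a) If $\mathcal S_{\varphi,\psi}$ is $(k,R)$-exact and $k\ge n$, then

$$R>\big(\lfloor k/n\rfloor-1\big)\,\ell \tag{10}$$

for every integer $\ell\ge1$ with $\varepsilon_kD_\ell<1$. In particular,

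$$R\ge(1-o(1))\,\frac{\log\rho}{\log\rho_0}\,\frac{k^2}{n}\qquad(k\to\infty),$$

where the term $o(1)$ depends only on $A$.

(b) If $\mathcal S_{\varphi,\psi}$ is $(k,R)$-resilient with gain $K$, for any finite $R$, then

$$K\ge\Big(\sum_{t\ge k}\|CA^t\|\Big)^{-1}.$$

Thus $K$ grows at least exponentially in $k$.

*Proof.* (a) Put $p=\lfloor k/n\rfloor$ and fix $v\ne0$. Obtain $y$ from $h^{v,0}$ by setting to zero the blocks $[i\ell,i\ell+n-1]$, $0\le i<p$. In Lemma 3(c), choose $q_t=0$ whenever $y_t=0$.

For each $s\le(p-1)\ell$, the sequence $q$ vanishes at $n$ consecutive times starting in $[s,s+\ell]$. By (8) and Lemma 3(a), every $x\ne0$ then satisfies

$$\langle q,h^{x,s}\rangle\le(1-D_\ell^{-1})\|x\|_{\mathcal O}<(1-\varepsilon_k)\|x\|_{\mathcal O}\le\varphi(x).$$

Lemma 3(c) forces $R>(p-1)\ell$. By (9), we may take $\ell=k\log\rho'/\log\rho_0'-O(1)$. Letting $\rho'\to\rho$ and $\rho_0'\to\rho_0$ gives the asymptotic bound.

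(b) Let $x\neq0$ minimize $\varphi(x)/\|x\|_{\mathcal O}$, and call the minimum $\theta$. Lemma 3(c) implies $\theta\le1$. For the data $y=h^{x,0}$, Lemma 3(b) gives

$$\min V\ge\theta\Big(\sum_s\|h^{d_s,s}\|_\psi+\Big\|y-\sum_sh^{d_s,s}\Big\|_\psi\Big)\ge\theta\|y\|_\psi=\varphi(x).$$

The trajectory with the single jump $x$ at time $0$ has cost $\varphi(x)$, so it is a minimizer.

The same data also arise from the zero state with $w=0$ and $f=y$. Apply (4) to this second explanation, with $\tau=0$ and $I=[0,k-1]\cap W$. We obtain $\|x\|\le K\sum_{t\ge k}\|CA^tx\|$, which proves the claim. □

The mechanism behind (a) is easiest to see for $n=1$. To reject $k$ consecutive outliers, the estimator must charge a jump almost the full mass of its signature. It then accepts a real jump only on the evidence of the tail beyond about $k$ steps. One erased sample within those steps outweighs the whole tail. Hence $k$ erasures, placed about $k$ steps apart, delay recovery for about $k^2$ steps.

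**Corollary 1** (Optimal radius). Let $(A,C)$ be observable with $A$ stable and invertible. Let $R_k^\star$ be the least $R$ for which some sum-of-norms estimator is $(k,R)$-exact. Then $R_k^\star=\Theta(k^2)$ as $k\to\infty$. If $n=m=1$, then

$$R_k^\star=k^2+O(k).$$

The implied constants depend on $A$.

*Proof.* The first claim follows from Theorems 1 and 2. For the second, see Appendix B. □

By Proposition 2, neither the quadratic radius nor the exponential gain is inherent in the estimation problem.

## 5 | THE CASE OF EUCLIDEAN NORMS

One may wonder whether the norm (5) is needed. Could the estimator of [7] be made locally exact by tuning $\gamma$, possibly after weighting the process residual? In general it cannot.

**Theorem 3** (No finite radius for Euclidean norms). Let $m=1$, $n\ge2$, and let $(A,C)$ be observable. Assume that $A$ has a simple eigenvalue $a\in(0,1)$, and that its other eigenvalues lie outside $[0,\infty)$ and have modulus less than $a^2$.

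Then there is $k_0$ with the following property. For every $k\ge k_0$, every nonsingular matrix $Q$, every $\gamma>0$ and every finite $R$, the estimator (2) with

$$\varphi(w)=\|Qw\|,\qquad\psi(f)=\gamma|f|$$

fails to be $(k,R)$-exact.

*Proof.* Dividing $V$ by $\gamma$, we may assume $\gamma=1$. Suppose that, for infinitely many $k$, some weighted Euclidean norm $\varphi^{(k)}$ gives a finite radius. We apply Lemma 3 to two single jumps, with no erased entries.

First let $v$ be an eigenvector for $a$. Observability allows us to take $Cv>0$, so we can use $q\equiv1$. Parts (a) and (c) of the lemma give $\xi_k$ with $\|\xi_k\|_{\mathcal O}=1$ and

$$1-\varepsilon_k\le\varphi^{(k)}(\xi_k)\le\sum_{t\ge0}CA^t\xi_k\le1. \tag{11}$$

Next take another eigenvalue $\lambda=|\lambda|e^{\mathrm i\omega}$, with $0<\omega\le\pi$. Choose an eigenvector $u$ with $Cu=1$ and put $v=\operatorname{Re}u$. Then $CA^tv=|\lambda|^t\cos\omega t$. We use $q_t=1$ if $\cos\omega t\ge0$, and $q_t=-1$ otherwise. There is an integer $H$ such that $q$ takes both signs on every interval of length $H$. The lemma gives $\xi_k'$ with $\|\xi'_k\|_{\mathcal O}=1$, and a time $s_k$, such that

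$$1-\varepsilon_k\le\varphi^{(k)}(\xi_k')\le\sum_{t\ge0}q_{s_k+t}\,CA^t\xi_k'\le1. \tag{12}$$

Pass to a subsequence along which $\xi_k\to\xi$, $\xi_k'\to\xi'$ and $q_{s_k+t}\to q'_t$ for each $t$. Put $g_t=CA^t\xi$ and $g'_t=CA^t\xi'$. Both sequences have $\ell_1$ norm one on $t\geq0$. Since $\varepsilon_k\to0$, (11) and (12) imply

$$g_t\ge0,\qquad q'_tg'_t\ge0\qquad(t\ge0).$$

We now determine their rates of decay. The sequence $q'$ takes both signs infinitely often. Hence $g'$ has no component on the dominant mode $a^t$, and $|g'_t|=O(b^t)$ for some $b<a^2$.

The series $\sum_tg_tz^t$ is a rational function. It is not a polynomial, because $\xi\ne0$. Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence [12, Theorem IV.6]. As $a$ is the only positive eigenvalue, $g$ has a component on that mode. Thus $g_t\sim ca^t$ with $c>0$.

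Finally, the parallelogram identity and (11)–(12) give, for every $\theta\ge0$,

$$\varphi^{(k)}(\xi_k'+\theta\xi_k)+\varphi^{(k)}(\xi_k'-\theta\xi_k)\le2\sqrt{1+\theta^2}\le2+\theta^2.$$

Use Lemma 3(a) and pass to the limit. For each $t\ge0$, we obtain

$$2+\theta^2\ge\|\xi'+\theta\xi\|_{\mathcal O}+\|\xi'-\theta\xi\|_{\mathcal O}=2\sum_{j\ge0}\max\{|g_j'|,\theta g_j\}\ge2+2\big(\theta g_t-|g_t'|\big).$$

The choice $\theta=g_t$ yields $g_t^2\le2|g'_t|$ for all $t$. This contradicts $b<a^2$. □

The proof uses exactness only for a burst of at most $k$ measurement outliers and for a single process outlier, each with no other disturbance. So every weighted Euclidean estimator either fails to reject such a burst in the interior of the horizon, or lets one process outlier corrupt estimates arbitrarily far from it. By homogeneity, the resulting errors can be made arbitrarily large.

**Example 1.** The hypotheses of Theorem 3 define a nonempty open set of pairs $(A,C)$ for each $n\ge2$. They hold for

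$$A=\begin{bmatrix}1/2&0\\0&-1/8\end{bmatrix},\qquad C=\begin{bmatrix}1&1\end{bmatrix}.$$

They also hold for any observable single-output continuous-time system with poles $-1$ and $-3\pm\mathrm i$, sampled with a period less than $\pi$. On these systems, the polyhedral norm (5) gives a finite radius for every $k$, whereas no weighted Euclidean norm does so for large $k$.

## 6 | CONCLUSION

**Summary of this paper.** When outliers enter both equations, the resilience theorem of [7] has to be replaced by a local statement. For observable systems with invertible $A$, such a statement holds for a suitable process norm, with radius $O(nk^2)$. On stable systems, no choice of time-invariant norms improves the order $k^2$ or avoids a noise gain exponential in $k$. On an open set of these systems, Euclidean norms give no finite radius for large $k$.

**Discussions.** The order in $k$ is settled for stable systems, and so is the leading constant in the scalar case. We have not determined the optimal dependence on $n$, and the threshold $k_0$ in Theorem 3 is obtained by compactness. The lower bounds do not cover poles on or outside the unit circle, or norms that vary with time.

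## APPENDIX

### A PROOF OF LEMMA 2

*Proof.* Combining a dimension count with shift invariance is the idea behind the Nikolskii-type inequalities of Borwein and Erdélyi [13]. The bound on the sum of the $\sigma_j$ below is the standard sensitivity bound [14]. Random sampling is used here to avoid the set $I$.

Draw $u_1,\dots,u_{4n}$ independently and uniformly from $[0,T-1]$, and set

$$S(x)=\sum_j\psi(CA^{u_j}x).$$

Let $\sigma_j$ be the least nonnegative number such that $\psi(CA^{u_j}x)\le\sigma_jS(x)$ for all $x$.

Choose an Auerbach basis of the quotient of $\mathbb R^n$ by the kernel of $S$. It consists of at most $n$ vectors $v_l$ with $S(v_l)=1$, and the coordinates of any $x$ in this basis have modulus at most $S(x)$. Hence $\sigma_j\le\sum_l\psi(CA^{u_j}v_l)$, and so $\sum_j\sigma_j\le n$. By symmetry, $\mathbb E\sigma_1\le1/4$. Thus $\sigma_1\le1/2$ with probability at least $1/2$.

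On this event, $\psi(CA^{u_1}x)\le\sum_{j\ge2}\psi(CA^{u_j}x)$ for all $x$. Replacing $x$ by $A^{i-u_1}x$ gives

$$\psi(CA^ix)\le\sum_{j\ge2}\psi(CA^{t_j}x),\qquad t_j=i+u_j-u_1. \tag{A1}$$

Each $t_j$, $j\geq2$, satisfies $|t_j-i|<T$ and takes any given value with probability at most $1/T$. The probability that one of them lies in $I$ is at most $4nk/T=1/8$. Therefore, with probability at least $1/4$, (A1) holds and all these $t_j$ avoid $I$. Taking expectations on that event yields

$$\frac14\psi(CA^ix)\le\frac{4n}T\sum_{t\notin I,\ |t-i|<T}\psi(CA^tx).$$

Since $16n/T=1/(2k)$, the lemma follows. □

### B PROOF OF COROLLARY 1 IN THE SCALAR CASE

*Proof.* We may assume $C=1$ and $\psi=|\cdot|$. Put $b=|A|\in(0,1)$.

Here $\kappa(j)=b^j$, so $\varepsilon_kD_\ell=2b^{k-\ell}/(1-b)^2$. This is less than one for some $\ell=k-O(1)$. Equation (10) gives $R_k^\star\ge k^2-O(k)$.

For the upper bound, fix $T\ge1$ with $b^T\le(1-b)/2$, and take

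$$\varphi=c|\cdot|,\qquad c=\sum_{j=0}^kb^j,\qquad L=\max\{k+1,T\}.$$

We first check H1. For $0\le j\le k$,

$$b^j|e_\alpha|\le|e_{\alpha+j}|+\sum_{i=1}^jb^{j-i}|d_{\alpha+i}|.$$

Summing over $j$ gives the required bound on $c|e_\alpha|$. Also,

$$c|Ae_\beta|\le cb^T|e_{\beta-T+1}|+c\sum_{\alpha<t\le\beta}|d_t|,$$

and $cb^T\le1/2$. Thus H1 holds.

For $I\subset[\alpha+T,\beta-T]$ with $|I|\le k$, equation (3) gives

$$\sum_{t\in I}|e_t|\le\frac{b^T}{1-b}|e_\alpha|+(c-b^k)\sum_{\alpha<t\le\beta}|d_t|.$$

Since $\alpha\notin I$, H2 holds with $\eta=\min\{1/2,b^k/c\}$. Proposition 3 now gives $R_k^\star\le(k+1)(L+T)=k^2+O(k)$. □
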